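# The Least Variance Constant of Smooth Wavelet Estimators at Dyadic Points Has Order (log L)/L for Support Length L

Claude

*Autonomous unpublished manuscript*

**Abstract**

At dyadic points, the limiting covariance of the wavelet estimator in a varying-coefficient model depends on the scaling function $\phi$ only through $\omega_0^2=\sum_k\phi^2(k)$. This paper determines the order of the smallest value of this constant among real orthonormal dyadic scaling functions of fixed smoothness and support length $L$. If $\phi$ is continuous and belongs to a Sobolev space of fixed positive order, then $\omega_0^2\ge(2-o(1))L^{-1}\log_2L$ as $L\to\infty$. Conversely, for every $l\ge1$ and all large $L$ we construct a $C^l$ scaling function with $\omega_0^2\le C_lL^{-1}\log_2L$. The constant can therefore be made arbitrarily small, but it always misses the Cauchy–Schwarz bound by a logarithmic factor.

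**Keywords:** Varying-coefficient models, wavelet, asymptotic variance, lower bound, scaling function.

**AMS Subject Classification:** Primary 62G08; secondary 42C40.

## §1. Introduction

Varying-coefficient models (Hastie and Tibshirani, 1993) allow the coefficients of a linear regression to change with an index. They have the form
$$y_i=x_i^\top\beta(t_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $\beta$ is an unknown vector of functions and the errors have mean $0$ and variance $\sigma^2$. Wavelet weights were used for curve estimation by Antoniadis et al. (1994), and for models of this kind by Zhou and You (2004) and Lu and Li (2009).

Lu and Li (2009, Theorem 3.2) give a normal limit for their estimator after the index is rounded to a dyadic point. The limiting covariance is proportional to
$$\omega_0^2=\sum_{k\in\mathbb Z}\phi^2(k),$$
and the statistician is free to choose any sufficiently smooth, compactly supported scaling function $\phi$. We ask how far this choice can reduce the covariance.

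Earlier work concerns the function $V(t)=\sum_k\phi^2(t-k)$, which has mean $1$ and satisfies $V(0)=\omega_0^2$. Antoniadis et al. (1994) noted that its oscillation makes the variance unstable at non-dyadic points. Its maximum governs confidence bands, and was studied for spline wavelets by Giné and Nickl (2010) and Giné et al. (2011), and for Daubechies wavelets and symlets by Bull (2013). For the smallest possible value of $V(0)$, the only general bound we know is the elementary one. If $\phi$ is continuous and supported in $[0,L]$, then $\sum_k\phi(k)=1$ gives
$$\omega_0^2\ge1/(L-1).\tag{1.2}$$
We know of no earlier construction of smooth orthonormal scaling functions with $\omega_0^2\to0$.

In this paper we show that the true order, for every fixed smoothness, is $L^{-1}\log L$. The logarithm arises because smoothness forces $|\hat\phi|$ to be almost $1$ at some frequency in nearly every octave between $1/L$ and $1$. Each such frequency contributes about $1/L$ to $\omega_0^2$. The construction pays only this price, up to a constant factor.

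Several tools are borrowed. The study of a filter along backward orbits of the doubling map goes back to Conze and Raugi (1990); see also Dobrić et al. (2000). Filters built from two all-pass components appear in Herley and Vetterli (1993), and polynomial approximation of smooth filters with prescribed zeros in Lawton (2004). Approximating a unimodular function and then completing it to a unitary matrix is a familiar device in quantum signal processing (Low and Chuang, 2017). The forms needed here are proved below.

Section 2 recalls the estimator and fixes notation. The main results are stated in Section 3 and proved in Section 4. Section 5 contains two examples.

## §2. Wavelet Estimation and Its Variance Constant

Let $A_1,\dots,A_n$ be consecutive intervals that partition $[0,1]$, with $t_i\in A_i$. Put
$$E_m(t,s)=2^m\sum_k\phi(2^mt-k)\phi(2^ms-k),\qquad w_i(t)=\int_{A_i}E_m(t,s)\,ds.$$
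The estimator of Lu and Li (2009) is
$$\hat\beta(t)=\Big(\sum_iw_i(t)x_ix_i^\top\Big)^{-1}\sum_iw_i(t)x_iy_i .$$
Under their Assumptions A1–A6, a fourth moment condition on $x$ and their undersmoothing conditions on $m$, their Theorem 3.2 states that
$$\sqrt{n2^{-m}}\,\big(\hat\beta(2^{-m}\lfloor2^mt\rfloor)-\beta(t)\big)\xrightarrow{D}\mathrm N\big(0,\ \sigma^2k(t)\,\omega_0^2\,[\mathsf E xx^\top]^{-1}\big).\tag{2.1}$$
Here $k(t)/n$ is the local length of the cells. We use (2.1) only to interpret our results.

Throughout, $\hat\phi(\xi)=\int\phi(x)e^{-i\xi x}dx$, and a *polynomial* is a trigonometric polynomial with real Fourier coefficients. Let $\phi$ be a continuous, compactly supported, real orthonormal scaling function with $\int\phi=1$. We use the following standard facts (Daubechies, 1992, Chapters 5 and 6). There is a polynomial $H$, called the filter, such that $\hat\phi(2\zeta)=H(\zeta)\hat\phi(\zeta)$ and
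$$H(0)=1,\qquad|H(\zeta)|^2+|H(\zeta+\pi)|^2=1.\tag{2.2}$$
Its degree is at most $2L$ if $\phi$ is supported in $[0,L]$. Moreover $\sum_k|\hat\phi(\eta+2\pi k)|^2=1$ and $\sum_k\phi(k)=1$.

Define
$$\Phi(\eta)=\sum_k\phi(k)e^{-ik\eta},\qquad H_J(\xi)=\prod_{j=1}^JH(2^{-j}\xi),$$
and, for $2\pi$-periodic $\Psi$,
$$T\Psi(\eta)=H(\eta/2)\Psi(\eta/2)+H(\eta/2+\pi)\Psi(\eta/2+\pi).$$
The refinement equation at the integers and Parseval's identity give
$$T\Phi=\Phi,\qquad\Phi(0)=1,\qquad\omega_0^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\Phi|^2.\tag{2.3}$$

## §3. Asymptotic Properties of the Least Variance Constant

We use the following conditions, in which $L$ is a positive integer.

B1. $\phi$ is real and continuous, vanishes outside $[0,L]$, and has integral $1$.

B2. The integer translates of $\phi$ are orthonormal, and $\phi$ is a linear combination of the functions $\phi(2\cdot-k)$, $k\in\mathbb Z$.

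B3. $\int|\xi|^{2s}|\hat\phi(\xi)|^2d\xi<\infty$ for a given $s>0$.

Condition B3 places no bound on the size of the integral. A Lipschitz function satisfying B1 satisfies B3 with $s=1$.

**Theorem 3.1** For every $s>0$ there is $L_0(s)$ such that, for $L\ge L_0(s)$, every $\phi$ satisfying B1–B3 has
$$\omega_0^2\ge\frac{2\log_2L-25\sqrt{\log_2L}}{L}.$$

**Remark 1** Take an equispaced design. Ordinary least squares on a window of length $L2^{-m}$, which is the support length of one basis function, has the covariance in (2.1) with $1/L$ in place of $\omega_0^2$. By Theorem 3.1, the limiting variance of the wavelet estimator is at least $(2-o(1))\log_2L$ times larger, for every wavelet of the given smoothness.

The next theorem shows that this order is attained.

**Theorem 3.2** For every integer $l\ge1$ there is a constant $C_l$ such that, for all sufficiently large $L$, some $\phi\in C^l(\mathbb R)$ satisfies B1, B2 and
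$$\omega_0^2\le C_l\,\frac{\log_2L}{L}.$$

**Corollary 3.3** Fix $l\ge1$. Let $L_l(v)$ be the least $L$ for which some $\phi\in C^l(\mathbb R)$ satisfies B1, B2 and $\omega_0^2\le v$. As $v\to0$,
$$(2-o(1))\,\frac{\log_2(1/v)}{v}\le L_l(v)\le C_l'\,\frac{\log_2(1/v)}{v}.$$

**Remark 2** For $l$ large enough, the functions of Theorem 3.2 satisfy Assumption A4 of Lu and Li (2009). The covariance in (2.1) can thus be made arbitrarily small without changing the other assumptions or the sequence $m$. This does not assert a smaller optimized mean squared error. A long support can increase the bias, and (2.1) does not see the bias because it undersmooths.

**Remark 3** The orders in the two theorems agree, but the leading constants are not matched. We also leave open whether the logarithm is necessary when only continuity is assumed, with no fixed $s$.

## §4. Proofs of the Main Results

We first prove the lemmas. Lemma 4.1 serves the lower bound, and the others serve the construction. We use Bernstein's inequality $\|P'\|_\infty\le(\deg P)\|P\|_\infty$. We also use the Fejér–Riesz theorem: a nonnegative polynomial equals $|b|^2$ for some polynomial $b$ of at most twice its degree.

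**Lemma 4.1** Suppose that B1–B3 hold. For every integer $h\ge1$ there is $\xi\in[2^{-h}\pi,2^{1-h}\pi]$ with $|\hat\phi(\xi)|^2\ge1-4^{-sh}$.

**Proof** Let $1-\delta$ be the maximum of $|\hat\phi|^2$ on this interval. Since $|\hat\phi|$ is even and $|\hat\phi(2\xi)|\le|\hat\phi(\xi)|$, we have $|\hat\phi(\xi)|^2\le1-\delta$ whenever $|\xi|\ge2^{-h}\pi$.

The function $H_J$ has period $2^{J+1}\pi$, and $\hat\phi(\xi)=H_J(\xi)\hat\phi(2^{-J}\xi)$. Hence
$$\sum_k|\hat\phi(\xi+2^{J+1}\pi k)|^2=|H_J(\xi)|^2 .$$
If $2^{J-h}\pi<|\xi|<2^J\pi$, the term $k=0$ is at most $1-\delta$ times this sum. For such $\xi$,
$$(1-\delta)\sum_{k\ne0}|\hat\phi(\xi+2^{J+1}\pi k)|^2\ge\delta|\hat\phi(\xi)|^2 .$$
Put $\mu(R)=\int_{|\xi|>R}|\hat\phi|^2$ and integrate over these $\xi$. The translates of the region of integration are disjoint and lie in $\{|\xi|>2^J\pi\}$. Therefore
$$(1-\delta)\mu(2^J\pi)\ge\delta\{\mu(2^{J-h}\pi)-\mu(2^J\pi)\},$$
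that is, $\mu(2^J\pi)\ge\delta\mu(2^{J-h}\pi)$.

It follows that $\mu(2^{kh}\pi)\ge\delta^k\mu(\pi)$ for all $k\ge1$. Here $\mu(\pi)>0$, because $\hat\phi$ is entire and not identically zero. By B3, $\mu(2^{kh}\pi)=O(4^{-skh})$ as $k\to\infty$. Thus $\delta\le4^{-sh}$. □

We turn to the construction. Fix $l\ge1$ and put $K=l+2$ and $r=28K$. Let $q$ be an integer, sufficiently large in terms of $l$, and put
$$p_j=2^{-j}\pi,\quad u=p_q,\quad d_j=2^{-j}u/3,\quad N=q2^q,\quad\varepsilon=2^{-rq}.$$
Constants in the construction depend only on $l$.

The filter will switch between a low-pass filter and its high-pass companion. To define the first, fix a smooth, odd, $2\pi$-periodic real function $\gamma$ such that
$$\gamma(\eta)=-\eta/4\quad(|\eta|\le0.9\pi),\qquad\gamma(\pi+x)=-x/4\quad(|x|\le0.05\pi).$$
Set
$$g_*(\zeta)=\tfrac12\big(e^{i\gamma(2\zeta)}+e^{-i\zeta-i\gamma(2\zeta)}\big)=e^{-i\zeta/2}\cos\big(\gamma(2\zeta)+\zeta/2\big).$$
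Then
$$g_*(\zeta)=e^{-i\zeta/2},\quad g_*(\zeta+\pi)=0\qquad\text{if }|\zeta|\le0.45\pi,\tag{4.1}$$
$$g_*(\zeta)=2^{-1/2}e^{-i\zeta/2}\qquad\text{if }|\zeta\mp\pi/2|\le0.025\pi.\tag{4.2}$$

**Lemma 4.2** There is a polynomial $g$ of degree $O(2^q)$ such that
$$|g(\zeta)|^2+|g(\zeta+\pi)|^2=1,\qquad|g(\zeta)-g_*(\zeta)|\le\varepsilon|\sin\zeta|^r .$$

**Proof** Let $U=e^{i\gamma}$ and $S(\eta)=\sin^{2r}(\eta/2)$. Near $0$ we have $U(\eta)=(1+(e^{i\eta}-1))^{-1/4}$. Truncating the binomial series gives a polynomial $P$ such that $U-P$ vanishes to order at least $2r$ at $0$.

The function $(U-P)/S$ is smooth and periodic, has real Fourier coefficients, and does not depend on $q$. Its Fourier sum $Q$ of degree $2^q$ therefore approximates it uniformly within $\varepsilon^3$ for large $q$. Put
$$a=(1-\varepsilon^3S)(P+SQ).$$
Then $|a|\le1$ and $|a-U|\le3\varepsilon^3S$. Choose a polynomial $b$ with $|b|^2=1-|a|^2$, so that $|b|^2\le6\varepsilon^3S$. Define
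$$g(\zeta)=\tfrac12\big\{(a-\bar b)(2\zeta)+e^{-i\zeta}(\bar a+b)(2\zeta)\big\}.$$
The identity $|a-\bar b|^2+|\bar a+b|^2=2$ gives the first assertion. The second follows from $|g-g_*|(\zeta)\le(|a-U|+|b|)(2\zeta)$. □

Next we define the switch. Let
$$F_\nu(x)=\Big(\frac{\sin(\nu x/2)}{\nu\sin(x/2)}\Big)^2 .$$
This polynomial has degree $\nu-1$, takes values in $[0,1]$, and has integral $2\pi/\nu$ over a period. It satisfies $1-F_\nu(x)\le\nu^2x^2$, and $F_\nu(x)\le\pi^2/(\nu x)^2$ for $0<|x|\le\pi$. Put
$$v_j(x)=1-\big\{(1-F_N(x-d_j))(1-F_N(x+d_j))\big\}^r .$$
Each $v_j$ is even, takes values in $[0,1]$, and satisfies
$$\int_{-\pi}^\pi v_j\le4\pi r/N,\qquad1-v_j(x)\le(N|x\mp d_j|)^{2r}.\tag{4.3}$$

Let $G=(F_\nu)^{rq}$ with $\nu=800\cdot2^q$. Then $G(0)=1$, and $G\le\varepsilon^4$ for $u/200\le|x|\le\pi$. Bernstein's inequality gives $\int G\ge1/\deg G$. Let $\kappa$ be the probability density on the circle proportional to $G$. Let $\kappa_*$ be the density proportional to the restriction of $G$ to $|x|\le u/200$. For large $q$,
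$$\|\kappa-\kappa_*\|_1\le\varepsilon^3 .$$

Define the windows $\chi_c=\kappa_**1_{[-cu,cu]}$. Let $A_*$ be the $2\pi$-periodic sum of the following pieces.

| Piece | Centre $z$ | Value at $z+x$ | Window is $1$ for | Window is $0$ for |
|---|---|---|---|---|
| core | $0$ | $\chi_{0.62}(x)$ | $\lvert x\rvert\le0.6u$ | $\lvert x\rvert\ge0.65u$ |
| junction | $\pi$ | $\chi_{0.62}(x)$ | $\lvert x\rvert\le0.6u$ | $\lvert x\rvert\ge0.65u$ |
| tooth $j$, $1\le j\le q$ | $\pm p_j$ | $\chi_{0.19}(x)v_j(x)$ | $\lvert x\rvert\le0.18u$ | $\lvert x\rvert\ge0.2u$ |
| gate $j$, $0\le j<q$ | $\pm\frac23p_j$ | $\chi_{0.015}(x)$ | $\lvert x\rvert\le0.01u$ | $\lvert x\rvert\ge0.02u$ |

The supports are disjoint, $A_*$ is even, and $0\le A_*\le1$. There is no gate at $\frac23p_q=\frac23u$. In fact $A_*$ vanishes on $[0.65u,0.8u]$.

**Lemma 4.3** There is a polynomial $A$ of degree $O(N)$ such that $0\le A\le1$, $|A-A_*|\le\varepsilon^2$, and $1-A$ has a zero of order at least $2r$ at $0$.

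**Proof** Replace $\kappa_*$ by $\kappa$ in every window. This gives an even polynomial $A^\circ$ of degree $O(N)$. The arcs being convolved are disjoint and $0\le v_j\le1$. Hence $0\le A^\circ\le1$ and $|A^\circ-A_*|\le\varepsilon^3$.

Put $A=1-(1-A^\circ)(1-G)^r$. For $|\eta|\le u/200$ we have $|A-A^\circ|\le1-A^\circ\le\varepsilon^3$. Elsewhere $|A-A^\circ|\le rG\le r\varepsilon^4$. Finally, $1-G$ has a double zero at $0$. □

Choose a polynomial $B$ with $|B|^2=1-A^2$, and define the filter
$$H(\zeta)=A(2\zeta)g(\zeta)+B(2\zeta)e^{-i\zeta}\,\overline{g(\zeta+\pi)}.\tag{4.4}$$
The vectors $(g(\zeta),g(\zeta+\pi))$ and $e^{-i\zeta}(\overline{g(\zeta+\pi)},-\overline{g(\zeta)})$ are orthonormal. Also $A(0)=g(0)=1$ and $B(0)=0$. Thus $H$ satisfies (2.2).

The degree of $H$ is at most $D=C_1N$ for some positive integer $C_1$. Since $g$ vanishes to order at least $r$ at $\pi$, and $B$ does so at $0$, the filter $H$ vanishes to order at least $r$ at $\pi$. Bernstein's inequality then gives
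$$|H(\pi+x)|\le(D|x|)^r.\tag{4.5}$$
For $|\eta|\le0.9\pi$, (4.1) and Lemmas 4.2 and 4.3 give
$$H(\eta/2)=A_*(\eta)e^{-i\eta/4}+O(\varepsilon),\qquad|H(\eta/2+\pi)|\le\sqrt{2(1-A_*(\eta))}+O(\varepsilon).\tag{4.6}$$

An *orbit* is a sequence $\eta_0,\eta_1,\dots$ on the circle with $2\eta_j\equiv\eta_{j-1}\pmod{2\pi}$. Let $y_j\in[0,\pi]$ be the distance of $\eta_j$ from $0$. The $j$th move is either *near*, with $y_j=y_{j-1}/2$, or *far*, with $y_j=\pi-y_{j-1}/2$. Call it *weak* if $|H(\eta_j)|\le2^{-rq/2}$.

Note that $Nu^2=\pi^2q2^{-q}$. By (4.3) and (4.6), a move from $y\le0.9\pi$ that is not weak obeys two rules.

(R1) If $A_*(y)=0$, the move is far.

(R2) If $A_*(y)=1$, or if $y$ is within $u^2$ of $p_j\pm d_j$ for some $1\le j\le q$, the move is near.

**Lemma 4.4** If an orbit has no weak move among its first $6q$ moves, then $y_j\le0.6u$ for some $j\le6q$.

**Proof** Call $[0,0.6u]$ the target. Put
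$$M=(0.45\pi,0.55\pi),\qquad I=[0.55\pi,0.9\pi],\qquad Z=(0.9\pi,\pi].$$

(a) Suppose that a near move is made from a point within $0.02u$ of $2\pi/3$. It lands within $0.01u$ of the centre of gate $1$. By (R2), near moves continue through all the gates. After $q$ moves in all, the orbit is within $u^2$ of $2u/3$.

By (R1), it then moves to within $u^2$ of $\pi-u/3$. Either move from there lands within $u^2$ of $p_1+d_1$ or $p_1-d_1$. By (R2), the next $q$ moves are near, and they end in the target. The total is $2q+2$ moves.

(b) Suppose that $y\in I$. The far move maps $I$ into itself and halves the distance to $2\pi/3$. On $I$, the function $A_*$ vanishes outside gate $0$. After $q+5$ far moves the distance to $2\pi/3$ would be below $0.01u$, where (R2) applies. So (a) begins after at most $q+5$ moves.

(c) Suppose that $y\in M$. If $|y-\pi/2|>0.2u$, then (R1) sends the orbit into $I$.

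Otherwise, either the next $q$ moves are near and the target is reached, or a first far move is made from $y'=2^{-k}y$ with $0\le k\le q-1$. In the second case $y'\ge0.9u$, and the orbit lands at $\pi-y'/2\in I\cup Z$. If this point is in $Z$, the next point is $\pi/2\pm y'/4\in M$. Since $y'/4>0.2u$, (R1) then sends the orbit into $I$.

Thus from $M$ the orbit reaches $I$ or the target in at most $q+2$ moves.

(d) From any starting point, $q+1$ near moves reach the target. A far move lands in $M\cup I\cup Z$, and every move from $Z$ lands in $M$. So the target or $M\cup I$ is reached in at most $q+2$ moves.

The total over (a)–(d) is at most $5q+11\le6q$. □

**Lemma 4.5** If $|\xi|\le2^J\pi$, then
$$|H_J(\xi)|\le\Lambda(\xi):=\min\big\{1,\ (2^{6q}\pi/|\xi|)^K\big\}.$$

**Proof** We show by induction on $k$ that every orbit with $y_k\ge\pi/2$ satisfies
$$\prod_{j=1}^k|H(\eta_j)|\le2^{-K(k-6q)}.\tag{4.7}$$
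This is trivial for $k\le6q$. For $k>6q$, it suffices to find $j\in\{1,\dots,k\}$ such that the product of the first $j$ factors is at most $2^{-Kj}$. The induction hypothesis then applies to the remaining moves.

If one of the first $6q$ moves is weak, take $j=6q$. This works because $rq/2=14Kq$.

Otherwise Lemma 4.4 gives $j_0\le6q$ with $y_{j_0}\le0.6u$. Since $y_k\ge\pi/2$, there is a first far move after time $j_0$. Let it be move $j$, so that $j\le k$. It starts in the target, so it is weak by (R2). This settles the case $j\le14q$. If $j>14q$, then (4.5) and $Du\le2^q$ give
$$|H(\eta_j)|\le(Du\,2^{j_0-j})^r\le2^{-r(j-7q)}\le2^{-Kj}.$$
This proves (4.7).

The lemma is trivial for $|\xi|\le\pi$. Otherwise choose $k\le J$ with $2^{k-1}\pi<|\xi|\le2^k\pi$. Apply (4.7) to $\eta_j=2^{-j}\xi$, and bound the remaining factors by $1$. □

We now write down an approximate solution of $T\Phi=\Phi$. On $[-\pi,\pi]$ put
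$$\Pi(\eta)=1_{\{|\eta|\le0.9\pi\}}\prod_{i\ge0}A_*(2^{-i}\eta),\qquad\Phi_*(\eta)=e^{-i\eta/2}\Pi(\eta),$$
and extend $\Phi_*$ periodically.

**Lemma 4.6** We have
$$\frac1{2\pi}\int_{-\pi}^\pi|\Phi_*|^2\le(1+4r)2^{-q},\qquad\|T\Phi_*-\Phi_*\|_\infty\le C\varepsilon .$$

**Proof** If $\eta$ lies in gate $j$, then $2^{j-q}|\eta|\in[0.65u,0.8u]$, so $\Pi(\eta)=0$. Hence $\Pi$ is supported in the core and the teeth, and $0\le\Pi\le A_*$. By (4.3),
$$\int_{-\pi}^{\pi}\Pi^2\le1.3u+2q\cdot4\pi r/N,$$
which proves the first bound.

Suppose that $|\eta|\le0.9\pi$. Then $\Phi_*(\eta/2+\pi)=0$ and $\Pi(\eta)=A_*(\eta)\Pi(\eta/2)$. So (4.6) gives $T\Phi_*(\eta)=\Phi_*(\eta)+O(\varepsilon)$.

It remains to treat $\eta=\pi+x$ with $|x|<0.1\pi$, where $\Phi_*(\eta)=0$. The two preimages are $\zeta_\pm=\pm\pi/2+x/2$. If $|x|>0.4u$, then $\Phi_*$ vanishes at both.

If $|x|\le0.4u$, then $A_*(\eta)=1$, and so $B(\eta)=O(\varepsilon)$. By (4.2) and (4.4),
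$$H(\zeta_\pm)=2^{-1/2}e^{-i\zeta_\pm/2}+O(\varepsilon).$$
The point $2^{-q}\zeta_\pm$ lies in $[-0.6u,0.6u]$, where $A_*=1$. Therefore
$$\Pi(\zeta_+)=\Pi(\zeta_-)=\prod_{j=1}^q\chi_{0.19}(2^{-j}x)\,v_j(2^{-j}x).$$
Since $\zeta_+-\zeta_-=\pi$, the two main terms cancel:
$$T\Phi_*(\eta)=2^{-1/2}\Pi(\zeta_+)\big(e^{-i\zeta_+}+e^{-i\zeta_-}\big)+O(\varepsilon)=O(\varepsilon).\qquad\square$$

**Proof of Theorem 3.1** Put $\ell=\log_2L$, and let $L$ be large in terms of $s$. We may assume that $L\omega_0^2\le2\ell$. The Cauchy–Schwarz inequality then gives $\|\Phi\|_\infty\le\sqrt{2\ell}$.

Take $\xi$ from Lemma 4.1 with $h=\lceil2s^{-1}\log_2\ell\rceil$, and put $\xi_j=2^{-j}\xi$. Then $|\hat\phi(\xi)|^2\ge1-\ell^{-4}$. Every factor in $\hat\phi(\xi)=H_j(\xi)\hat\phi(\xi_j)$ has modulus at most $1$. Hence
$$|\hat\phi(\xi_j)|^2\ge1-\ell^{-4}\quad(j\ge0),\qquad|H(\xi_j+\pi)|\le\ell^{-2}\quad(j\ge1).$$
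Also $H(\pi)=0$, so Bernstein's inequality gives $|H(\xi_j+\pi)|\le2\pi L2^{-j}$. Using the first bound for $j\le2\ell$ and the second for $j>2\ell$, we obtain
$$\sum_{j\ge1}|H(\xi_j+\pi)|\le2/\ell+4\pi/L\le3/\ell .$$

Let $R=\Phi-\hat\phi$. This function is continuous and $R(0)=0$. By (2.3),
$$R(\xi_j)=H(\xi_{j+1})R(\xi_{j+1})+H(\xi_{j+1}+\pi)\Phi(\xi_{j+1}+\pi).$$
Iteration gives $|R(\xi_j)|\le3\sqrt{2\ell}/\ell$. Since $\phi$ is real, it follows that
$$|\Phi(\pm\xi_j)|\ge1-6\ell^{-1/2}\qquad\text{for all }j\ge0.\tag{4.8}$$

We use the large sieve inequality (Montgomery and Vaughan, 1973). If the points $\eta_i$ are at least $\Delta$ apart modulo $2\pi$, then
$$\sum_i\Big|\sum_{k=1}^La_ke^{-ik\eta_i}\Big|^2\le(L+2\pi/\Delta)\sum_{k=1}^L|a_k|^2 .$$
Put $J=\lfloor\ell-h-\log_2\ell\rfloor$. The $2(J+1)$ points $\pm\xi_0,\dots,\pm\xi_J$ are at least $\xi_J\ge\pi\ell/L$ apart. By (4.8),
$$2(J+1)(1-6\ell^{-1/2})^2\le(1+2/\ell)\,L\omega_0^2 .$$
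Thus $L\omega_0^2\ge2\ell-24\sqrt\ell-O_s(\log\ell)$. This is at least $2\ell-25\sqrt\ell$ for $L\ge L_0(s)$. □

**Proof of Theorem 3.2** Take $H$ from (4.4) and define $\hat\phi(\xi)=\prod_{j\ge1}H(2^{-j}\xi)$. By (2.2), this is the Fourier transform of a real refinable function $\phi\in L^2$ with integral $1$, supported in $[-D,D]$ (Daubechies, 1992, Section 6.2). Lemma 4.5 gives $|\hat\phi|\le\Lambda$. Since $K=l+2$, we have $\phi\in C^l(\mathbb R)$.

Iterating (2.2) gives
$$\sum_{\xi\equiv\eta,\ -2^J\pi\le\xi<2^J\pi}|H_J(\xi)|^2=1,$$
where congruences are modulo $2\pi$. By Lemma 4.5 and dominated convergence, $\sum_{\xi\equiv\eta}|\hat\phi(\xi)|^2=1$. So the integer translates of $\phi$ are orthonormal.

We compare $\Phi$ with $\Phi_*$. Poisson summation and the definition of $T$ give
$$\Phi(\eta)=\sum_{\xi\equiv\eta}H_J(\xi)\hat\phi(2^{-J}\xi),\qquad T^J\Phi_*(\eta)=\sum_{\xi\equiv\eta,\ -2^J\pi\le\xi<2^J\pi}H_J(\xi)\Phi_*(2^{-J}\xi).$$
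Bernstein's inequality gives $|H(\zeta)-1|\le D|\zeta|$, and hence $|\hat\phi(\zeta)-1|\le D|\zeta|$. The bound $|\Phi_*(\zeta)-1|\le D|\zeta|$ also holds on $[-\pi,\pi]$. Indeed, $\Phi_*(\zeta)=e^{-i\zeta/2}$ for $|\zeta|\le0.6u$, while $|\Phi_*|\le1$ and $0.6uD\ge2$.

The terms that occur only in the first sum are bounded by $\Lambda(\xi)\le D2^{-J}|\xi|\Lambda(\xi)$. Since $K\ge3$,
$$|\Phi(\eta)-T^J\Phi_*(\eta)|\le2D2^{-J}\sum_{\xi\equiv\eta}|\xi|\Lambda(\xi)\le CD\,2^{12q-J}.$$
On the other hand, (2.2) gives $\|T\Psi\|_\infty\le\sqrt2\,\|\Psi\|_\infty$. Lemma 4.6 therefore yields
$$\|T^J\Phi_*-\Phi_*\|_\infty\le C2^{J/2}\varepsilon .$$
Taking $J=15q$, we get $\|\Phi-\Phi_*\|_\infty\le C2^{-q}$. By (2.3) and Lemma 4.6,
$$\omega_0^2\le C2^{-q}.$$

The translate $\phi(\cdot-D)$ has the same $\omega_0^2$ and satisfies B1 and B2 whenever $L\ge2D=2C_1q2^q$. Given a large $L$, take the largest $q$ satisfying this inequality. Then $2^{-q}\le CL^{-1}\log_2L$, which proves the theorem. □

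**Proof of Corollary 3.3** The upper bound follows from Theorem 3.2. By (1.2), $L_l(v)>1/v$, so $L_l(v)\to\infty$. Theorem 3.1 with $s=1$ then gives
$$vL_l(v)\ge(2-o(1))\log_2L_l(v)\ge(2-o(1))\log_2(1/v).\qquad\square$$

## §5. Examples

The first example shows that familiar choices do not give a small constant. The second shows that orthonormality cannot be dropped from Theorem 3.1.

**Example 1** The Daubechies scaling function with four coefficients takes the values $(1\pm\sqrt3)/2$ at $1$ and $2$, and vanishes at the other integers. So $\omega_0^2=2$.

Passing to an almost ideal low-pass filter does not help much. For a Meyer scaling function, $\hat\phi$ is supported in $[-4\pi/3,4\pi/3]$. Then $|\Phi|=1$ on $[-2\pi/3,2\pi/3]$, and $\omega_0^2\ge2/3$. By contrast, the filter (4.4) behaves as a high-pass filter at most frequencies.

**Example 2** Let $\phi\in C^l(\mathbb R)$ satisfy B1 and B2 with support length $L$. For odd $\nu$, put $\phi_\nu(x)=\nu^{-1}\phi(x/\nu)$. This function is refinable, belongs to $C^l$, and satisfies B1 with length $\nu L$. Its filter $H(\nu\zeta)$ still satisfies (2.2), but for $\nu>1$ its translates are not orthonormal. A Riemann sum gives
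$$\nu\sum_k\phi_\nu^2(k)\longrightarrow\int\phi^2=1\qquad(\nu\to\infty).$$
So smoothness, refinability and the filter identity together permit the order of (1.2). The logarithm in Theorem 3.1 appears only when orthonormality is also required.

## References

[1] Antoniadis, A., Grégoire, G. and McKeague, I.W., Wavelet methods for curve estimation, *J. Amer. Statist. Assoc.*, **89**(1994), 1340–1353.

[2] Bull, A.D., A Smirnov–Bickel–Rosenblatt theorem for compactly-supported wavelets, *Constr. Approx.*, **37**(2013), 295–309.

[3] Conze, J.-P. and Raugi, A., Fonctions harmoniques pour un opérateur de transition et applications, *Bull. Soc. Math. France*, **118**(1990), 273–310.

[4] Daubechies, I., *Ten Lectures on Wavelets*, SIAM, Philadelphia, 1992.

[5] Dobrić, V., Gundy, R.F. and Hitczenko, P., Characterizations of orthonormal scale functions: a probabilistic approach, *J. Geom. Anal.*, **10**(2000), 417–434.

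[6] Giné, E., Güntürk, C.S. and Madych, W.R., On the periodized square of $L^2$ cardinal splines, *Experiment. Math.*, **20**(2011), 177–188.

[7] Giné, E. and Nickl, R., Confidence bands in density estimation, *Ann. Statist.*, **38**(2010), 1122–1170.

[8] Hastie, T. and Tibshirani, R., Varying-coefficient models, *J. R. Statist. Soc. Ser. B*, **55**(1993), 757–796.

[9] Herley, C. and Vetterli, M., Wavelets and recursive filter banks, *IEEE Trans. Signal Process.*, **41**(1993), 2536–2556.

[10] Lawton, W., Hermite interpolation in loop groups and conjugate quadrature filter approximation, *Acta Appl. Math.*, **84**(2004), 315–349.

[11] Low, G.H. and Chuang, I.L., Optimal Hamiltonian simulation by quantum signal processing, *Phys. Rev. Lett.*, **118**(2017), 010501.

[12] Lu, Y. and Li, Z., Wavelet estimation in varying-coefficient models, *Chinese J. Appl. Probab. Statist.*, **25**(2009), no. 4.

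[13] Montgomery, H.L. and Vaughan, R.C., The large sieve, *Mathematika*, **20**(1973), 119–134.

[14] Zhou, X. and You, J., Wavelet estimation in varying-coefficient partially linear regression models, *Statist. Probab. Lett.*, **68**(2004), 91–104.
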